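\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{Symmetric equilibrium arrivals to an exponential queue with scheduled customers: a contraction proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Poisson number of walk-in customers choose when to join a single-server queue with a finite admission period. Customers with fixed appointments have non-preemptive priority, and all service times are exponential with the same rate. For the case with no early arrivals and no appointment at opening, Karunarathne, Koopmans and Wang showed that the total mass of the candidate equilibrium increases with its atom at opening, and concluded that exactly one atom size gives an equilibrium. We give a short, self-contained proof. One coupling inequality shows that the candidate is the fixed point of a monotone contraction, from which existence, uniqueness, continuity and strict monotonicity all follow. The same argument gives a unique symmetric equilibrium for every schedule, with or without early arrivals.
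\end{abstract}

\section{Introduction}

Many clinics and shops serve walk-in customers in the time left over by their appointments. A walk-in customer who wants a short wait must then avoid both the appointments and the other walk-in customers. Karunarathne, Koopmans and Wang~\cite{KKW} study this as a game, with one exponential server and a Poisson number of players.

They find the symmetric equilibrium by shooting. One guesses the probability $p$ of arriving at opening, and then admits just enough further arrivals to keep the expected waiting time from falling below its initial value. Their Proposition~1 concerns the case with no early arrivals and no appointment at opening. It states that the resulting total mass increases with $p$, and that exactly one $p$ gives mass one. A proof that follows this procedure meets two difficulties:
\begin{itemize}
\item The curves to be compared come from an infinite system of differential equations with a discontinuous switching rule. They must be shown to exist and, if mass one is to be attained, to depend continuously on $p$.
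\item The expected waiting time $V$ is not monotone in the cumulative arrival curve $\Lambda$. A higher curve may mean that customers came earlier and have already left. For this reason two curves are usually compared only at their first crossing.
\end{itemize}

One observation removes both difficulties. Although $V$ is not monotone in $\Lambda$, the difference $\Lambda-\eta V$ is, for an explicit constant $\eta>0$. Moreover, adding a constant $\delta>0$ to $\Lambda$ raises this difference by at most $\beta\delta$, where $\beta<1$. Its running maximum therefore defines a contraction, and the fixed point is the required curve. The proof needs no differential equation, no recursion for waiting times, no crossing time and no analysis of gaps in the support. The only non-elementary result it quotes is Banach's fixed point theorem.

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:nash} contains the proof, first without and then with early arrivals. Section~\ref{sec:alg} identifies the fixed point with the density computed in~\cite{KKW}, and Section~\ref{sec:concl} concludes.

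\section{Related Literature}\label{sec:lit}

\subsection{Appointment systems with walk-in customers}

The study of appointment systems goes back to Welch and Bailey~\cite{WB}. Wang, Liu and Wan~\cite{WLW} optimise a schedule in the presence of walk-in customers whose arrival pattern is given. Karunarathne, Koopmans and Wang~\cite{KKW} let that pattern respond to the schedule. The model, the statement that we reprove and its variants for other opening rules are theirs.

\subsection{Strategic timing of arrivals}

Glazer and Hassin~\cite{GH} introduced the game without appointments, and Hassin and Kleiner~\cite{HK} treated the version without early arrivals. Juneja and Shimkin~\cite{JS} proved existence and uniqueness for a model with tardiness costs, characterising the equilibrium by differential equations. Breinbjerg~\cite{Br} considered general service times. Haviv and Ravner~\cite{HR} survey the area.

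The closest proofs are those of Sherzer and Kerner~\cite[Lemma~4 and Theorem~1]{SK} and of~\cite[Proposition~1]{KKW}. Both take the candidate curves as given and obtain a contradiction at their first crossing, where the system with earlier arrivals has completed more services. These arguments give at most one equilibrium; continuity in the shooting parameter is not part of them. We borrow their comparison of completed services, prove it, and apply it at all times.

Our other tools are also classical. The running maximum is Skorokhod's solution of the reflection problem~\cite{Sk}, and Harrison and Reiman~\cite{HaRe} used a contraction of this kind to construct reflected Brownian motion. The two properties in Lemma~\ref{lem:key} are Blackwell's monotonicity and discounting conditions~\cite{Bl}. Bressan and Han~\cite{BH} index the equilibria of a deterministic traffic model by their cost, as we do here. Our contribution is the observation that $\Lambda-\eta V$ satisfies Blackwell's conditions.

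\section{Model and preliminaries}\label{sec:model}

A single server opens at time $0$, admits customers up to time $T\in(0,\infty)$, and serves everyone admitted. There are $M\ge0$ scheduled customers, with distinct fixed arrival times in $[0,T]$, and a Poisson number of walk-in customers with mean $\lambda>0$. Service times are independent and exponential with rate $\mu$. Scheduled customers have non-preemptive priority, and walk-in customers are served in order of arrival. A scheduled customer wins any tie, and ties among walk-in customers are broken uniformly at random.

The walk-in customers draw their arrival times independently from a common distribution $F$. Until Section~\ref{sec:early}, the admissible times are $[0,T]$. We work with $\Lambda=\lambda F$ and leave its total mass free. Thus a \emph{profile} is a non-negative, non-decreasing, right-continuous function $\Lambda$ on $[0,T]$, and $\Lambda(0)$ is its atom at $0$. A tagged customer sees the other walk-in customers as a Poisson process $A$ with $\E A(t)=\Lambda(t)$. Let $E_w(t)$ be her expected wait before service if she arrives at $t$.

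\begin{definition}
A profile $\Lambda$ is \emph{balanced at level $c\ge0$} if $E_w(t)\ge c$ at every admissible time, with equality $d\Lambda$-almost everywhere. A probability distribution $F$ is an \emph{equilibrium} if $\lambda F$ is balanced at some level.
\end{definition}

This says that $F$ is a best response to itself. Equality is required almost everywhere because the closed support may contain an appointment time, where $E_w$ jumps.

{\bf Construction of the queue.} Take an independent Poisson process of rate $\mu$ on $(0,\infty)$, whose points we call \emph{ticks}. Each tick completes the service in progress, if there is one. Let $N(t)$ be the number of customers present at time $t$, including those who arrive at $t$.

A walk-in customer with $n$ customers ahead of her at time $t$ waits until a counter reaches zero. The counter starts at $n$, rises by one at each later appointment and falls by one at each later tick. Let $w(n,t)$ be her mean wait. Let $W(t)$ be her actual wait when $n=N(t)$, and put
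\[
V_\Lambda(t)=\E W(t)=\E\, w(N(t),t).
\]
Then $E_w(t)=V_\Lambda(t)$ unless $t$ is an atom of $\Lambda$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For all $n$ and $t$, we have $1/\mu\le w(n+1,t)-w(n,t)\le (M+1)/\mu$.
\item[(b)] $V_\Lambda$ is right-continuous with left limits. It jumps only upwards, and only at appointments and atoms.
\item[(c)] A balanced profile has no atom in $(0,T]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Run counters from $n$ and $n+1$ with the same ticks. When the first reaches zero, the second is at one and needs between $1$ and $M+1$ further ticks. By the strong Markov property, each takes mean time $1/\mu$.

(b) Between arrivals, $W$ falls at unit rate until it reaches zero, and at an arrival it can only jump upwards. A fixed time that is neither an appointment nor an atom is almost surely not an arrival time. Now use dominated convergence: $W$ is bounded by the time of the $(A(T)+M+1)$th tick after $T$.

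(c) At an atom $t>0$ the tagged customer waits at least $W(t-)$, and strictly longer if she loses a tie. Hence $E_w(t)>V_\Lambda(t-)\ge c$ at a point of positive mass, which is not allowed.
\end{proof}

{\bf The opening time.} Let $\Pi$ be a unit-rate Poisson process, and let $\iota\in\{0,1\}$ be the number of appointments at time $0$. Define
\[
b(x)=\E\, w(\iota+\Pi(x),0),\qquad a(x)=\int_0^1 b(ux)\,du .
\]
Then $V_\Lambda(0)=b(\Lambda(0))$. Breaking ties by independent uniform labels shows that $E_w(0)=a(\Lambda(0))$. By Lemma~\ref{lem:basic}(a), both functions are continuous, strictly increasing and unbounded, and $a\le b$. Put
\[
q(c)=\min\{x\ge0: a(x)\ge c\}.
\]
This function is continuous, non-decreasing, unbounded and strictly increasing once it is positive. It also satisfies $b(q(c))\ge c$.

The balance conditions at time $0$ say exactly that $\Lambda(0)=q(c)$. By Lemma~\ref{lem:basic}(c), a profile is therefore balanced at level $c$ if and only if it is continuous on $[0,T]$ and
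\begin{equation}\label{eq:bal}
\Lambda(0)=q(c),\qquad V_\Lambda\ge c\ \text{ on }[0,T],\qquad V_\Lambda=c\quad d\Lambda\text{-a.e.\ on }(0,T].
\end{equation}

\section{Nash equilibrium}\label{sec:nash}

Set
\[
\eta=\frac{\mu}{M+1},\qquad \beta=1-\frac{e^{-\mu T}}{M+1}\in(0,1),\qquad R_\Lambda=\Lambda-\eta V_\Lambda .
\]
The proof rests on the following inequality.

\begin{lemma}\label{lem:key}
If two profiles satisfy $\Lambda_1\le\Lambda_2+\delta$ for a constant $\delta\ge0$, then $R_{\Lambda_1}\le R_{\Lambda_2}+\beta\delta$.
\end{lemma}

\begin{proof}
Suppose first that $\delta=0$. Give both systems the same ticks and the arrivals $A_i(t)=\Pi(\Lambda_i(t))$, so that $A_1\le A_2$. System 1 never overtakes system 2 in completed services. Indeed, whenever the two counts are equal we have $N_1\le N_2$, so a tick used by system 1 is also used by system 2. Hence $N_2-N_1\le A_2-A_1$, and Lemma~\ref{lem:basic}(a) gives
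\[
\eta\bigl(w(N_2(t),t)-w(N_1(t),t)\bigr)\le A_2(t)-A_1(t).
\]
Taking expectations yields $R_{\Lambda_1}\le R_{\Lambda_2}$.

In general, $\Lambda_2+\delta$ arises from $\Lambda_2$ by adding an independent Poisson batch of mean $\delta$ at time $0$. Extra customers never lower $N(t)$. With probability $e^{-\mu T}$ there is no tick in $[0,T]$, and then they raise $N(t)$ by their full number. So Lemma~\ref{lem:basic}(a) gives
\begin{equation}\label{eq:extra}
V_{\Lambda_2+\delta}\ge V_{\Lambda_2}+\delta e^{-\mu T}/\mu .
\end{equation}
Together with the first case, this shows that $R_{\Lambda_1}\le R_{\Lambda_2+\delta}\le R_{\Lambda_2}+\beta\delta$.
\end{proof}

\subsection{Without early arrivals}

Let $X$ be the space of profiles that are continuous on $[0,T]$. It is complete in the supremum norm. For $c\ge0$ and $\Lambda\in X$, define
\begin{equation}\label{eq:Phi}
(\Phi_c\Lambda)(t)=\max\Bigl\{q(c),\ \eta c+\sup_{0\le s\le t}R_\Lambda(s)\Bigr\}.
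\end{equation}
By Lemma~\ref{lem:basic}(b), $R_\Lambda$ is right-continuous and jumps only downwards. Its running supremum is thus continuous, and $\Phi_c$ maps $X$ into $X$.

\begin{lemma}\label{lem:fix}
A profile $\Lambda\in X$ satisfies \eqref{eq:bal} if and only if $\Phi_c\Lambda=\Lambda$.
\end{lemma}

\begin{proof}
Write $G=\eta c+R_\Lambda=\Lambda-\eta(V_\Lambda-c)$. If \eqref{eq:bal} holds, then $G\le\Lambda$, with equality $d\Lambda$-almost everywhere on $(0,T]$. Hence $\sup_{s\le t}G(s)\le\Lambda(t)$, with equality whenever $\Lambda(t)>\Lambda(0)=q(c)$. Thus $\Phi_c\Lambda=\Lambda$.

Conversely, let $\Phi_c\Lambda=\Lambda$. Then $G\le\Lambda$, that is, $V_\Lambda\ge c$. If $\Lambda(0)>q(c)$, then $V_\Lambda(0)>b(q(c))\ge c$, so $G(0)<\Lambda(0)$, contrary to \eqref{eq:Phi}. Finally, suppose that $V_\Lambda(t)>c$ at a time $t$ that is not an appointment. Then $G$ is continuous at $t$ and lies strictly below the running maximum $\Lambda$, so $\Lambda$ is constant near $t$. These times and the finitely many appointments carry no mass in $(0,T]$.
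\end{proof}

Part~(c) of the next theorem contains Proposition~1 of~\cite{KKW}.

\begin{theorem}\label{thm:main}
Consider the model of Section~\ref{sec:model}, with any schedule and no early arrivals.
\begin{enumerate}
\item[(a)] For each $c\ge0$, exactly one profile $\Lambda_c$ is balanced at level $c$. For each $t$, the value $\Lambda_c(t)$ is continuous and non-decreasing in $c$, and strictly increasing once it is positive.
\item[(b)] There is exactly one equilibrium.
\item[(c)] For each $p>0$, exactly one balanced profile $\lambda F_p$ has $F_p(0)=p$. For each $t$, the value $F_p(t)$ is continuous and strictly increasing in $p$. If there is no appointment at time $0$, then exactly one $p$ satisfies $F_p(T)=1$, and this $F_p$ is the equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:key}, $\|\Phi_c\Lambda_1-\Phi_c\Lambda_2\|\le\beta\|\Lambda_1-\Lambda_2\|$. Banach's theorem gives a unique fixed point $\Lambda_c$, which is the unique balanced profile by Lemma~\ref{lem:fix}.

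For two levels $c$ and $c'$, let $\delta=\max_t(\Lambda_c(t)-\Lambda_{c'}(t))^+$. Applying Lemma~\ref{lem:key} in \eqref{eq:Phi} gives $\delta\le\max\{0,\,q(c)-q(c'),\,\eta(c-c')+\beta\delta\}$. Since $\eta/(1-\beta)=\mu e^{\mu T}$, this implies
\[
\delta\le\max\bigl\{0,\ q(c)-q(c'),\ \mu e^{\mu T}(c-c')\bigr\}.
\]
This proves continuity, and it shows that $\Lambda_c\le\Lambda_{c'}$ when $c<c'$. In that case $R_{\Lambda_c}\le R_{\Lambda_{c'}}$, so the second entry of the maximum in \eqref{eq:Phi} increases strictly from $c$ to $c'$. The first entry also does if it is positive. Hence $\Lambda_c(t)<\Lambda_{c'}(t)$ whenever $\Lambda_c(t)>0$.

(b) The zero profile is balanced at level $0$, and $\Lambda_c(T)\ge q(c)\to\infty$ as $c\to\infty$. By (a), exactly one $c$ has $\Lambda_c(T)=\lambda$, and this $c$ is positive.

(c) An atom $\lambda p>0$ corresponds to exactly one level, $c=a(\lambda p)$, which is continuous and strictly increasing in $p$. So (a) gives the first two claims. Without an appointment at time $0$ we have $a(0)=0$. The equilibrium in (b) then has $q(c)>0$, so it is one of the $F_p$.
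\end{proof}

\subsection{With early arrivals}\label{sec:early}

Now let the admissible times be $(-\infty,T]$, with early customers keeping their order in the queue. Profiles are defined on $(-\infty,T]$ and vanish at $-\infty$. Only the initial value $q(c)$ in \eqref{eq:Phi} changes.

\begin{theorem}\label{thm:early}
Parts (a) and (b) of Theorem~\ref{thm:main} also hold, for any schedule, when early arrivals are allowed. The equilibrium then has no atoms.
\end{theorem}

\begin{proof}
Every admissible time can now be undercut, so the argument of Lemma~\ref{lem:basic}(c) excludes all atoms. For an atomless profile, $E_w(t)=b(\Lambda(t))-t$ when $t\le0$. Put $q^*(y)=\min\{x\ge0:b(x)\ge y\}$ for $y\in\mathbb R$. The balance conditions on $(-\infty,0]$ are equivalent to
\begin{equation}\label{eq:early}
\Lambda(t)=q^*(c+t),\qquad t\le0 .
\end{equation}
Indeed, $E_w(t)\ge c$ means $\Lambda(t)\ge q^*(c+t)$. If $E_w(s)=c$ for $d\Lambda$-almost every $s\le t$, then $\Lambda(s)=q^*(c+s)\le q^*(c+t)$ for these $s$, and so $\Lambda(t)\le q^*(c+t)$. Conversely, \eqref{eq:early} gives $E_w(t)=c$ wherever $\Lambda(t)>0$.

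On $[0,T]$ the queue depends on the early arrivals only through $\Lambda(0)=q^*(c)$. The remaining conditions are thus \eqref{eq:bal} with $q^*$ in place of $q$. The function $q^*$ is continuous, non-decreasing, unbounded and strictly increasing once positive, and $b(q^*(c))\ge c$. These are the only properties of $q$ used in Lemma~\ref{lem:fix} and Theorem~\ref{thm:main}(a),(b).
\end{proof}

\section{Algorithms}\label{sec:alg}

Theorems~\ref{thm:main} and~\ref{thm:early} justify a bisection on $c$ in both settings. For each $c$, the iterates of $\Phi_c$ converge uniformly to $\Lambda_c$ on $[0,T]$ from any starting point in $X$. The guaranteed rate $\beta$ can be very close to one, so we make no claim of efficiency.

In some cases the algorithms of~\cite{KKW} search over the first arrival time instead. The monotonicity they need follows from ours. If one non-zero balanced profile starts earlier than another, then it exceeds the other somewhere. It therefore has the higher level and the larger total mass.

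Finally, we confirm that $\Lambda_c$ is the curve described by the shooting rule of~\cite{KKW}. The proofs above do not use this fact. Write $P_n(t)=\mathbb P(N(t)=n)$ and
\[
D(t)=\sum_{n\ge0}P_n(t)\bigl(w(n+1,t)-w(n,t)\bigr)\ge 1/\mu .
\]

\begin{proposition}\label{prop:density}
Suppose that early arrivals are not allowed, and let $\Lambda$ be a profile with $\Lambda(0)=q(c)$. Then $\Lambda=\Lambda_c$ if and only if $\Lambda$ is absolutely continuous on $[0,T]$ and, for Lebesgue-almost every $t$,
\begin{equation}\label{eq:density}
\Lambda'(t)=\begin{cases}0, & V_\Lambda(t)>c,\\[2pt] (1-P_0(t))/D(t), & V_\Lambda(t)\le c.\end{cases}
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app}. The second line of \eqref{eq:density} is Equation~(4.5) of~\cite{KKW}, whose numerator reduces to $1-P_0(t)$ by \eqref{eq:back} below.

\section{Conclusion}\label{sec:concl}

With a Poisson population, a common exponential service rate and a finite closing time, the symmetric equilibrium exists and is unique for every schedule, with or without early arrivals. The schedule enters the contraction estimate only through the bound $(M+1)/\mu$ on the mean delay caused by one more customer. Whether a similar contraction is available for general service times or non-Poisson populations is left open here.

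\begin{appendices}
\section{Derivative of the expected waiting time}\label{app}

Between appointments, conditioning on the first tick gives the backward equations
\begin{equation}\label{eq:back}
\frac{\partial}{\partial t}w(n,t)=\mu\bigl(w(n,t)-w(n-1,t)\bigr)-1\quad(n\ge1),\qquad w(0,t)=0 .
\end{equation}
For a Lipschitz profile, $N$ is a birth--death process between appointments, with rates $\Lambda'(t)$ and $\mu$. We may differentiate $V_\Lambda=\sum_nP_n\,w(n,\cdot)$ term by term, because $w$ has bounded increments in $n$ and $N(t)\le A(T)+M$. The service terms of the forward equations cancel the terms containing $\mu$ in \eqref{eq:back}. Thus $V_\Lambda$ is Lipschitz between appointments, and almost everywhere
\begin{equation}\label{eq:dV}
V_\Lambda'(t)=\Lambda'(t)D(t)-\bigl(1-P_0(t)\bigr).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Let $\Lambda=\Lambda_c$ and $s<t$. If the walk-in arrivals in $(s,t]$ are deleted, $W$ falls by at most $t-s$ over this interval. Restoring them and arguing as for \eqref{eq:extra}, we obtain
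\[
V_\Lambda(t)\ge V_\Lambda(s)-(t-s)+\bigl(\Lambda(t)-\Lambda(s)\bigr)e^{-\mu T}/\mu .
\]
Since $V_\Lambda(s)\ge c$, it follows that $\Lambda(t)-\Lambda(s)\le\mu e^{\mu T}(t-s)$ whenever $V_\Lambda(t)=c$. Such times carry all the mass in $(0,T]$, so the bound extends to every $t$, and $\Lambda$ is Lipschitz. The first line of \eqref{eq:density} now follows from \eqref{eq:bal}. The second follows from \eqref{eq:dV}, because $V_\Lambda'=0$ almost everywhere on the level set $\{V_\Lambda=c\}$.

Conversely, \eqref{eq:density} gives $\Lambda'\le\mu$, so \eqref{eq:dV} applies and $V_\Lambda'=0$ almost everywhere on $\{V_\Lambda\le c\}$. As $V_\Lambda(0)=b(q(c))\ge c$ and $V_\Lambda$ jumps only upwards, it never falls below $c$. The first line of \eqref{eq:density} then completes \eqref{eq:bal}, and $\Lambda=\Lambda_c$ by Theorem~\ref{thm:main}.
\end{proof}
\end{appendices}

\end{document}
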